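# Exact Lower Bounds for Eigenvector Computation on Wishart Matrices with a Planted Eigenspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Cao and Gao showed that randomly initialized gradient descent finds a leading eigenvector even when $\lambda_1$ has multiplicity $p>1$. We ask how far such a guarantee can be improved by any adaptive randomized solver that makes $T$ exact matrix-vector products. The input is $\mathbf A=\mathbf I-\mathbf B/\sigma$, where $\mathbf B$ is an $n\times n$ Wishart matrix with $m\ge n+4$ degrees of freedom and a uniformly random $p$-dimensional kernel. For all $n$, $p$ and $T<n-p$, the minimal residual Krylov solver, which uses one random start and the value $\lambda_1=1$, has exactly the smallest mean squared sine error. It also has exactly the smallest failure probability at every tolerance, provided the tolerance is multiplied by an independent Beta variable of mean $1-\frac4{m-n+2}$. As a consequence, we determine the worst-case number of products on positive semidefinite matrices with $\lambda_1=1$, up to an additive constant that depends only on the generalized eigengap. This holds for large $n$, error $\epsilon\le\frac14$ and failure probability $\delta\le\frac14$, when $p+\log\frac1{\epsilon\delta}\le n^{1/4}$.

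## 1 Introduction

A leading eigenvector of a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ solves

$$\min_{\|\mathbf x\|_2=1}-\mathbf x^\top\mathbf A\mathbf x. \tag{1}$$

Xu et al. studied Riemannian gradient descent for Problem (1) through the log principal angle between the iterate and the whole leading eigenspace [Xu *et al.*, 2018]. Their rate involves the generalized eigengap $\Delta_p=\lambda_p-\lambda_{p+1}$, where $p$ is the multiplicity of $\lambda_1$. It depends logarithmically on the initial overlap and is stated with a success probability $1-\nu^p$. They close by asking for solvers that reach the optimal rate of the problem, with Lanczos algorithms as the benchmark.

Since the guarantee depends on the luck of one random start, it is natural to hedge. A solver can run several starts, abandon one that looks poor, or inject noise. Such solvers leave the Krylov space of the first start, so polynomial approximation alone does not bound them. The lower bounds that do cover them leave room for a gain by a constant factor or more.

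We give a family of inputs on which the best possible performance can be found exactly, in finite dimension and for every multiplicity. Our contributions are as follows:

- On Wishart inputs with $m\ge n+4$, no solver has a smaller mean squared sine error than the minimal residual solver with one start and the same budget.
- On the same inputs, this solver minimizes the failure probability at all tolerances simultaneously, once the tolerance is randomized by a relative amount of order $1/(m-n)$. For a fixed tolerance, we bound the possible gain explicitly.
- For positive semidefinite matrices with $\lambda_1=1$ and $\Delta_p\ge\Delta$, in the parameter range given in the abstract, the worst-case number of products is
$$\frac{\log\frac n{p\epsilon}+\frac2p\log\frac1\delta}{2\log\frac{1+\sqrt\Delta}{1-\sqrt\Delta}}+O_\Delta(1).$$
In particular, no solver avoids the logarithm of the typical initial overlap $p/n$.

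## 2 Related Work

The gap dependence in [Xu *et al.*, 2018] was improved from quadratic to linear in [Ding *et al.*, 2020; Xu and Li, 2021]. Kuczyński and Woźniakowski bounded the failure probability of the Lanczos algorithm with a random start [Kuczyński and Woźniakowski, 1992]. Del Corso studied how multiplicity affects the randomized error of the power method [Del Corso, 1997]. These results concern particular solvers.

For linear equations, the near-optimality of Krylov information among deterministic solvers is classical [Nemirovsky, 1991]. For randomized eigenvector solvers, Simchowitz et al. proved a lower bound $\Omega(\log n/\sqrt\Delta)$ on deformed Wigner matrices, when $n$ is polynomially large in $1/\Delta$ [Simchowitz *et al.*, 2018]. Braverman et al. showed that $\Omega(n)$ products are needed when the gap is of order $n^{-2}$ [Braverman *et al.*, 2020]. A reduction from adaptive solvers to block Krylov methods [Chewi *et al.*, 2024] gives the optimal order for rank-one spectral approximation [Bakshi and Narayanan, 2023]. It also gives explicit constants, within a factor of four, for linear systems [Dereziński *et al.*, 2026]. We know of no earlier result that identifies an exactly optimal randomized eigenvector solver in finite dimension.

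Our proof borrows several tools. That adaptive queries leave an independent Wishart Schur complement is the key lemma of [Braverman *et al.*, 2020]. Wu et al. used this property to bound the expected overlap of the queries with the kernel of a singular Wishart matrix [Wu *et al.*, 2026], which is the case $m=n$ of our model. The distribution of minimal residuals on Wishart matrices is known [Paquette and Trogdon, 2023], and we rederive it from the bidiagonal model [Dumitriu and Edelman, 2002]. Our Markov operator extends the negative binomial mixture for the multiple correlation coefficient [Muirhead, 1982], and Lemma 4(b) is an intertwining in the sense of [Rogers and Pitman, 1981]. The main new step is the comparison with arbitrary adaptive queries in Lemma 5.

## 3 Analysis of Adaptive Solvers

We first fix the model, then state two theorems and four supporting lemmas. The theorems are proved before the lemmas.

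### 3.1 Notions and Notations

Let $\mathbf V_p\in\mathbb R^{n\times p}$ be an orthonormal basis of the leading eigenspace, and put $N=n-p$. The error of a unit vector is

$$\operatorname{err}(\mathbf x)=\sin^2\theta(\mathbf x,\mathbf V_p)=1-\|\mathbf V_p^\top\mathbf x\|_2^2.$$

It equals $1-e^{-\psi(\mathbf x)}$, where $\psi$ is the potential of [Xu *et al.*, 2018].

**Solvers.** A solver with budget $T$ makes at most $T$ exact products with $\mathbf A$ and returns a unit vector $\hat{\mathbf x}$. Its queries and output are measurable functions of a random seed and the earlier answers.

The *minimal residual solver* draws $\mathbf y\sim\mathcal N(0,\mathbf I)$ and returns

$$\mathbf x_T^*=\frac{\pi(\mathbf A)\mathbf y}{\|\pi(\mathbf A)\mathbf y\|_2},\qquad \pi\in\operatorname*{argmin}_{\deg\pi\le T,\ \pi(1)=1}\|\pi(\mathbf A)\mathbf y\|_2. \tag{2}$$

It uses $T$ products and is meant for inputs with $\lambda_1=1$.

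**Inputs.** Fix integers $1\le p<n$ and $m\ge n+4$, and a scale $\sigma>0$. Draw $\mathbf V_p$ uniformly. Given $\mathbf V_p$, draw independent vectors $\mathbf g_i\sim\mathcal N(0,\mathbf I-\mathbf V_p\mathbf V_p^\top)$ and set

$$\mathbf B=\sum_{i=1}^m\mathbf g_i\mathbf g_i^\top,\qquad \mathbf A=\mathbf I-\mathbf B/\sigma,\qquad k=\frac{m-n}2\ge2. \tag{3}$$

Almost surely $\lambda_1=1$, with multiplicity $p$ and eigenspace $\ker\mathbf B=\operatorname{span}(\mathbf V_p)$. The solver may know $n,p,m,\sigma$, so products with $\mathbf A$ and with $\mathbf B$ are equivalent.

**Potential.** Fix the seed of a solver with $T<N$. By Gram–Schmidt and padding, we may assume that it makes exactly $T$ orthonormal queries $\mathbf q_1,\dots,\mathbf q_T$. Append one more orthonormal vector $\mathbf q_{T+1}$ so that $\hat{\mathbf x}$ lies in their span. Write $\mathbf Q_t=[\mathbf q_1,\dots,\mathbf q_t]$, and let $\mathcal F_t$ be generated by the first $t$ answers. Then $\mathbf q_{t+1}$ is $\mathcal F_t$-measurable. Define

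$$X_t=\det(\mathbf I-\mathbf V_p^\top\mathbf Q_t\mathbf Q_t^\top\mathbf V_p)^{-1},\qquad X_0=1.$$

Thus $1/X_t$ is the product of the squared sines of the principal angles between the queries and the eigenspace. Each factor is at most one, so

$$\operatorname{err}(\hat{\mathbf x})\ge1/X_{T+1}. \tag{4}$$

**A Markov operator.** Let $\gamma_c$ denote a Gamma variable of shape $c$ and scale one. Gamma and chi-squared variables written separately are independent. With $(c)_i$ the rising factorial, put

$$w_i(c,x)=\frac{(c)_i}{i!}\Big(1-\frac1x\Big)^ix^{-c},\qquad x\ge1.$$

This is the probability that a Poisson variable with random mean $(x-1)\gamma_c$ equals $i$. For $a,b>0$, $\kappa\ge0$ and bounded measurable $\phi$ on $[1,\infty)$, define

$$\mathsf M_{a,b,\kappa}\phi(x)=\sum_{i\ge0}w_i(a+b+\kappa,x)\,\mathbb E\,\phi\Big(1+\frac{\gamma_{a+i}}{\gamma_b}\Big). \tag{5}$$

Finally, for $\phi\in C^2[1,\infty)$ put

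$$\phi_i(x)=x^{i-k}\frac{d^i}{dx^i}\big(x^k\phi(x)\big),\qquad i=1,2.$$

We call $\phi$ *admissible* if $\phi,\phi_1,\phi_2$ are bounded and $\phi_1,\phi_2$ are nonincreasing.

### 3.2 Main Results

**Theorem 1.** *Let $\mathbf A$ be drawn from (3), let $0\le T<N$, and let $\hat{\mathbf x}$ be the output of any solver with budget $T$. Let $\xi\sim\mathrm{Beta}(k-1,2)$ be independent of the input and the solvers.*

- *I) For every $\epsilon>0$,*
$$\mathbb P\big(\operatorname{err}(\hat{\mathbf x})\ge\epsilon\xi\big)\ \ge\ \mathbb P\big(\operatorname{err}(\mathbf x_T^*)\ge\epsilon\xi\big).$$
- *II) For every $0<s\le k-1$, and in particular for $s=1$,*
$$\mathbb E\operatorname{err}(\hat{\mathbf x})^s\ \ge\ \mathbb E\operatorname{err}(\mathbf x_T^*)^s.$$
- *III) For $0<\epsilon\le\frac12$ and $0<\eta<\frac12$,*
$$\mathbb P\big(\operatorname{err}(\hat{\mathbf x})\ge\epsilon\big)\ge(1-2\eta)^{p/2}\,\mathbb P\big(\operatorname{err}(\mathbf x_T^*)\ge\epsilon\big)-k(1-\eta)^{k-1}.$$

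*The error on the right-hand sides has the law*

$$\operatorname{err}(\mathbf x_T^*)\overset d=\frac1{1+\chi_p^2\Lambda_T},\qquad \Lambda_T=\frac1{\chi_N^2}\sum_{i=0}^T\prod_{l=1}^i\frac{\chi^2_{m-l+1}}{\chi^2_{N-l}}, \tag{6}$$

*where the same $2T$ variables are used in all the products.*

The second theorem concerns the worst case. Consider all symmetric matrices with $\lambda_1=\dots=\lambda_p=1$ and the remaining eigenvalues in $[0,1-\Delta]$. Let $T^*$ be the least budget with which some solver has $\mathbb P(\operatorname{err}(\hat{\mathbf x})\ge\epsilon)\le\delta$ on every such matrix. Put

$$\rho=\frac{1+\sqrt\Delta}{1-\sqrt\Delta},\qquad H=\log\frac n{p\epsilon}+\frac2p\log\frac1\delta.$$

**Theorem 2.** *For each $\Delta\in(0,1)$ there is $n_0$ such that, if $n\ge n_0$, $\epsilon,\delta\in(0,\frac14]$ and $p+\log\frac1{\epsilon\delta}\le n^{1/4}$, then*

$$\frac{H-\log(256/\sqrt\Delta)}{2\log\rho}\ \le\ T^*\ \le\ \Big\lceil\frac{H+3}{2\log\rho}\Big\rceil .$$

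The proofs use the following lemmas.

**Lemma 3.** *Fix a deterministic solver on the input (3). Let $t\le T<N$ and $d=n-t$. There are an $\mathcal F_t$-measurable matrix $\mathbf J\succeq\mathbf I_d$, an $\mathcal F_t$-measurable unit vector $\mathbf q\in\mathbb R^d$, and a random $\mathbf U\in\mathbb R^{d\times p}$ with orthonormal columns such that*

$$X_t=\det(\mathbf U^\top\mathbf J\mathbf U),\qquad X_{t+1}=\frac{X_t}{1-\|\mathbf U^\top\mathbf q\|_2^2}.$$

*Given $\mathcal F_t$, the subspace $\operatorname{span}(\mathbf U)$ has density proportional to $\det(\mathbf U^\top\mathbf J\mathbf U)^k$ with respect to the uniform law. If $\operatorname{span}(\mathbf B\mathbf Q_t)\subseteq\operatorname{span}(\mathbf Q_{t+1})$, then $\mathbf J=\mathbf I+j\mathbf q\mathbf q^\top$ for some $j\ge0$.*

**Lemma 4.** *Write $\mathsf M=\mathsf M_{a,b,\kappa}$, and let $\phi$ be bounded and measurable.*

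- *(a) If $\phi$ is nonincreasing, so is $\mathsf M\phi$.*
- *(b) If $\ell\sim\mathrm{Beta}(a,b)$, $j\ge0$ and $x=1+j\ell$, then $\mathbb E[x^\kappa\,\mathsf M\phi(x)]=\mathbb E[x^\kappa\phi(\frac x{1-\ell})]$.*
- *(c) If $\kappa\ge1$ and $(x^\kappa\phi)'=x^{\kappa-1}\tilde\phi$ with $\tilde\phi$ bounded and continuous, then $(x^\kappa\mathsf M\phi)'=x^{\kappa-1}\mathsf M_{a+1,b,\kappa-1}\tilde\phi$.*

**Lemma 5.** *Let $d>p$ and $\mathbf J\succeq\mathbf I_d$, and let $\mathbf q\in\mathbb R^d$ be a unit vector. Let $\mathbf U$ be an orthonormal basis of a uniformly random $p$-dimensional subspace. Put $X=\det(\mathbf U^\top\mathbf J\mathbf U)$ and $\ell=\|\mathbf U^\top\mathbf q\|_2^2$. For every admissible $\phi$,*

$$\mathbb E\Big[X^k\phi\Big(\frac X{1-\ell}\Big)\Big]\ \ge\ \mathbb E\big[X^k\,\mathsf M_{p/2,(d-p)/2,k}\phi(X)\big].$$

*Equality holds if $\mathbf J=\mathbf I+j\mathbf q\mathbf q^\top$.*

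**Lemma 6.** *On the input (3) with $T<N$, the minimal residual solver can be run so that $\operatorname{span}(\mathbf B\mathbf Q_t)\subseteq\operatorname{span}(\mathbf Q_{t+1})$ for all $t\le T$ and equality holds in (4). Its error has the law (6).*

**Proof of Theorem 1.**

*Proof.* Put $\mathsf M_t=\mathsf M_{p/2,(N-t)/2,k}$, and let $\phi$ be admissible. Two applications of Lemma 4(c) give

$$(\mathsf M_{a,b,k}\phi)_i=\mathsf M_{a+i,b,k-i}\,\phi_i,\qquad i=1,2. \tag{7}$$

The right side is bounded and continuous by (5), and nonincreasing by Lemma 4(a). Hence $\mathsf M_t\phi$ is admissible.

Fix the seed of the solver. Lemmas 3 and 5 give

$$\mathbb E[\phi(X_{t+1})\mid\mathcal F_t]\ge\mathbb E[\mathsf M_t\phi(X_t)\mid\mathcal F_t].$$

By Lemma 6, this is an equality for the minimal residual solver, whose potential we denote by $X_t^*$. Iterating from $t=T$ down to $t=0$ yields

$$\mathbb E\,\phi(X_{T+1})\ \ge\ (\mathsf M_0\mathsf M_1\cdots\mathsf M_T\phi)(1)\ =\ \mathbb E\,\phi(X^*_{T+1}). \tag{8}$$

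The middle term does not depend on the seed, so (8) also holds for randomized solvers.

I) Let $g$ be bounded, continuous and nonincreasing on $(0,\infty)$, and take $\phi(x)=\mathbb E\,g(x\xi)$. The density of $\xi$ is $k(k-1)z^{k-2}(1-z)$, so

$$x^k\phi(x)=k(k-1)\int_0^xz^{k-2}(x-z)g(z)\,dz.$$

Differentiating gives

$$\phi_1(x)=k(k-1)\int_0^1z^{k-2}g(xz)\,dz,\qquad \phi_2(x)=k(k-1)g(x).$$

Thus $\phi$ is admissible, and (8) reads $\mathbb E\,g(X_{T+1}\xi)\ge\mathbb E\,g(X_{T+1}^*\xi)$. Let $g$ decrease to the indicator of $(0,1/\epsilon]$. Part I then follows from (4) and Lemma 6.

II) By Part I, $\operatorname{err}(\hat{\mathbf x})/\xi$ is stochastically at least $\operatorname{err}(\mathbf x_T^*)/\xi$. For $s<k-1$, take $s$-th moments and cancel the finite factor $\mathbb E\,\xi^{-s}$. The case $s=k-1$ follows by dominated convergence.

III) We have $\xi\le1$ and $\mathbb P(\xi<1-\eta)\le k(1-\eta)^{k-1}$. Part I at tolerance $\epsilon/(1-\eta)$ therefore gives

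$$\mathbb P\big(\operatorname{err}(\hat{\mathbf x})\ge\epsilon\big)\ge\mathbb P\Big(\chi_p^2\Lambda_T\le\frac{1-\eta}\epsilon-1\Big)-k(1-\eta)^{k-1}.$$

Since $\epsilon\le\frac12$, we have $\frac{1-\eta}\epsilon-1\ge(1-2\eta)(\frac1\epsilon-1)$. Rescaling the chi-squared density shows that

$$\mathbb P(\chi_p^2\le\omega v)\ge\omega^{p/2}\,\mathbb P(\chi_p^2\le v),\qquad 0<\omega\le1. \tag{9}$$

Applying (9) conditionally on $\Lambda_T$ completes the proof. □

**Proof of Theorem 2.**

*Proof.* For the upper bound we use (2). All vectors $\pi(\mathbf A)\mathbf y$ with $\pi(1)=1$ have the same projection on the leading eigenspace, so the shortest one has the smallest error. The Chebyshev polynomial of degree $T$ for $[0,1-\Delta]$, normalized at $1$, is at most $2\rho^{-T}$ in absolute value on that interval. Hence $\operatorname{err}(\mathbf x_T^*)\le4\rho^{-2T}\chi_N^2/\chi_p^2$. By Markov's inequality,

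$$\mathbb P(\chi_p^2\le v\chi_N^2)\le\mathbb E\,e^{\frac p{2n}(\chi_N^2-\chi_p^2/v)}=\Big(1+\frac pN\Big)^{N/2}\Big(1+\frac p{nv}\Big)^{-p/2}\le\Big(\frac{env}p\Big)^{p/2}.$$

The failure probability is thus at most $\big(\frac{4en}{p\epsilon}\rho^{-2T}\big)^{p/2}$. This is at most $\delta$ when $2T\log\rho\ge H+3$.

For the lower bound let $T=T^*$, so that $T=O(n^{1/4})$ by the upper bound. Asymptotic notation refers to $n\to\infty$ with $\Delta$ fixed, uniformly in the allowed $p,\epsilon,\delta$. In (3) take

$$\tau=n^{1/5},\qquad m=\lceil\rho^2(\sqrt N+\tau)^2\rceil,\qquad\sigma=(\sqrt m+\sqrt N+\tau)^2.$$

With probability at least $1-2e^{-\tau^2/2}$, all singular values of an $N\times m$ standard Gaussian matrix are within $\sqrt N+\tau$ of $\sqrt m$ [Davidson and Szarek, 2001, Theorem II.13]. On this event the nonzero eigenvalues of $\mathbf B/\sigma$ lie in $[\Delta,1]$, so $\mathbf A$ belongs to the class. The optimal solver therefore fails on (3) with probability at most $(1+o(1))\delta$.

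Next, $m/(N-T-2)=\rho^2(1+O(n^{-3/10}))$ and $1-\rho^{-2}\ge\sqrt\Delta$. For large $n$ this gives

$$\mathbb E\Lambda_T\le\frac1{N-2}\sum_{i=0}^T\Big(\frac m{N-T-2}\Big)^i\le\frac{2\rho^{2T}}{n\sqrt\Delta}.$$

Put $\omega=\min\{1,\frac{n\sqrt\Delta}{64p\epsilon}\rho^{-2T}\}$. Markov's inequality and (9) give

$$\mathbb P\Big(\Lambda_T\le\frac{8\rho^{2T}}{n\sqrt\Delta}\Big)\ge\frac34,\qquad \mathbb P(\chi_p^2\le4p\omega)\ge\frac34\,\omega^{p/2}.$$

These events are independent, and together they imply $\chi_p^2\Lambda_T\le\frac1{2\epsilon}\le\frac1\epsilon-1$. Hence $\mathbb P(\operatorname{err}(\mathbf x_T^*)\ge\epsilon)\ge\frac9{16}\omega^{p/2}$.

Now apply Theorem 1(III) with $\eta=n^{-1/2}$. Its multiplicative factor is $1-o(1)$, and its additive term is $o(\delta)$ because $k=\Theta(n)$. For large $n$ we obtain $\omega^{p/2}\le2\delta<1$. It follows that $\frac{n\sqrt\Delta}{64p\epsilon}\rho^{-2T}\le4\delta^{2/p}$, which is the lower bound. □

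**Remark.** Both $x^{-k}$ and $-x^{-k}$ are admissible, so (8) shows that $\mathbb E X_{T+1}^{-k}$ is *the same for every solver*. The potentials of two solvers can therefore be stochastically ordered only if they have the same law. This is why our comparison needs the factor $\xi$. Its effect is small when $k$ is large: with $\eta=k^{-1/2}$, Part III loses a factor $1-O(p/\sqrt k)$ and an additive $O(ke^{-\sqrt k})$.

**Proof of Lemma 3**

*Proof.* Complete $\mathbf Q_t$ to an orthogonal matrix $[\mathbf Q_t,\mathbf Q_t^\perp]$ in an $\mathcal F_t$-measurable way. In this basis, write

$$\mathbf B=\mathbf R^\top\begin{pmatrix}\mathbf C&0\\0&\mathbf S\end{pmatrix}\mathbf R,\qquad\mathbf R=\begin{pmatrix}\mathbf I&\mathbf F\\0&\mathbf I\end{pmatrix}.$$

Here $\mathbf C=\mathbf Q_t^\top\mathbf B\mathbf Q_t$ and $\mathbf F=\mathbf C^{-1}\mathbf Q_t^\top\mathbf B\mathbf Q_t^\perp$ are $\mathcal F_t$-measurable, and $\mathbf S$ is the Schur complement. We check below that $\mathbf C$ is almost surely invertible.

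Let $\mathbf U$ be an orthonormal basis of $\ker\mathbf S$, and put $\mathbf J=\mathbf I+\mathbf F^\top\mathbf F$ and $\mathbf q=(\mathbf Q_t^\perp)^\top\mathbf q_{t+1}$. An orthonormal basis of $\ker\mathbf B$ is

$$\begin{pmatrix}-\mathbf F\mathbf U\\\mathbf U\end{pmatrix}(\mathbf U^\top\mathbf J\mathbf U)^{-1/2}.$$

Substituting it in the definition of the potential gives the formulas for $X_t$ and $X_{t+1}$. If $\operatorname{span}(\mathbf B\mathbf Q_t)\subseteq\operatorname{span}(\mathbf Q_{t+1})$, every row of $\mathbf F$ is a multiple of $\mathbf q^\top$, so $\mathbf J=\mathbf I+j\mathbf q\mathbf q^\top$.

Let $\operatorname{pdet}$ denote the product of the nonzero eigenvalues. Comparing the coefficients of $z^p$ in

$$\det(\mathbf B+z\mathbf I)=\det\big(\operatorname{diag}(\mathbf C,\mathbf S)+z\mathbf R^{-\top}\mathbf R^{-1}\big)$$

gives

$$\operatorname{pdet}\mathbf B=\det\mathbf C\cdot\operatorname{pdet}\mathbf S\cdot\det(\mathbf U^\top\mathbf J\mathbf U). \tag{10}$$

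Write $\mathcal W_d(\nu)$ for the law of $\mathbf G^\top\mathbf G$, where $\mathbf G$ is a $\nu\times d$ standard Gaussian matrix. We compare the law $\mathbb P$ of $\mathbf B$ with $\mathbb P_0=\mathcal W_n(N)$. Both are orthogonally invariant. The nonzero eigenvalues are distributed as those of $\mathcal W_N(m)$ under $\mathbb P$, and as those of $\mathcal W_N(n)$ under $\mathbb P_0$. For $\nu\ge N$, the density of $\mathcal W_N(\nu)$ is proportional to $\det(\mathbf W)^{(\nu-N-1)/2}e^{-\operatorname{tr}\mathbf W/2}$. Therefore

$$d\mathbb P/d\mathbb P_0\ \propto\ (\operatorname{pdet}\mathbf B)^k. \tag{11}$$

Under $\mathbb P_0$, the matrix $\mathbf C$ is invertible and $\mathbf S\sim\mathcal W_{n-t}(N-t)$ is independent of $\mathcal F_t$. We recall the argument of [Braverman *et al.*, 2020]. The first diagonal entry of $\mathbf G^\top\mathbf G$ is almost surely positive. Projecting the other columns of $\mathbf G$ off its first column shows that the Schur complement of this entry is $\mathcal W_{d-1}(\nu-1)$, independently of the first column of $\mathbf G^\top\mathbf G$. Now condition on $\mathcal F_t$ and rotate $\mathbf q$ to the first coordinate, which preserves the law of $\mathbf S$. The next answer reveals exactly the first column of $\mathbf S$, so the claim follows by induction on $t$.

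In particular, under $\mathbb P_0$ the subspace $\ker\mathbf S$ is uniform and independent of $(\mathcal F_t,\operatorname{pdet}\mathbf S)$. Equations (10) and (11) then give the stated conditional density under $\mathbb P$. □

**Proof of Lemma 4**

*Proof.* (a) A Poisson variable of mean $(x-1)\gamma_{a+b+\kappa}$ increases stochastically with $x$, and $\gamma_{a+i}$ increases stochastically with $i$.

For the other parts we need a second formula for $\mathsf M$. Put $h(x)=x^\kappa\phi(x)$ and $z_{a,b,\kappa}=\mathrm B(a,b+\kappa)/\mathrm B(a,b)$, where $\mathrm B$ is the Beta function. The reciprocal of $1+\gamma_{a+i}/\gamma_{b+\kappa}$ has the law $\mathrm{Beta}(b+\kappa,a+i)$. Comparing Beta densities gives

$$z_{a,b,\kappa}\,\mathbb E\,h\Big(1+\frac{\gamma_{a+i}}{\gamma_{b+\kappa}}\Big)=\frac{(a+b+\kappa)_i}{(a+b)_i}\,\mathbb E\,\phi\Big(1+\frac{\gamma_{a+i}}{\gamma_b}\Big).$$

Multiply by $w_i(a+b,x)$ and sum over $i$ to get

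$$x^\kappa\,\mathsf M\phi(x)=z_{a,b,\kappa}\,\mathbb E\,h\Big(1+\frac{\gamma_{a+P}}{\gamma_{b+\kappa}}\Big),\qquad P\sim\mathrm{Poisson}\big((x-1)\gamma_{a+b}\big). \tag{12}$$

(b) Set $x=1+j\ell$ in (12). Since $\ell\gamma_{a+b}\overset d=\gamma_a$, the Laplace transform of $\gamma_{a+P}$ at $v$ is

$$(1+v)^{-a}\Big(1+\frac{jv}{1+v}\Big)^{-a}=\big(1+(1+j)v\big)^{-a}.$$

So $\gamma_{a+P}\overset d=(1+j)\gamma_a$. Weighting $\mathrm{Beta}(a,b)$ by $(1-\ell)^\kappa$ gives $z_{a,b,\kappa}$ times $\mathrm{Beta}(a,b+\kappa)$. Hence

$$\mathbb E[x^\kappa\mathsf M\phi(x)]=z_{a,b,\kappa}\,\mathbb E\,h\Big(1+\frac{(1+j)\gamma_a}{\gamma_{b+\kappa}}\Big)=\mathbb E\Big[(1-\ell)^\kappa h\Big(\frac{1+j\ell}{1-\ell}\Big)\Big],$$

which is the claim.

(c) Let $f\in C^1[0,\infty)$ have a derivative of polynomial growth. Integration by parts gives $\mathbb Ef(\gamma_{c+1})-\mathbb Ef(\gamma_c)=\mathbb Ef'(\gamma_{c+1})$. For $P\sim\mathrm{Poisson}(v)$ it follows that

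$$\frac d{dv}\mathbb Ef(\gamma_{a+P})=\mathbb Ef'(\gamma_{a+1+P}).$$

Apply this in (12), conditionally on $\gamma_{a+b}$ and $\gamma_{b+\kappa}$. Differentiation under the expectation is justified by $|h'(x)|\le\|\tilde\phi\|_\infty x^{\kappa-1}$ and $\mathbb E\gamma_{b+\kappa}^{-\kappa}<\infty$.

The chain rule contributes the weight $\gamma_{a+b}/\gamma_{b+\kappa}$. Absorbing it into the Gamma densities changes the two shapes to $a+b+1$ and $b+\kappa-1$, and leaves the constant $\frac{a+b}{b+\kappa-1}$. Since

$$z_{a,b,\kappa}\cdot\frac{a+b}{b+\kappa-1}=z_{a+1,b,\kappa-1},$$

the result is the right side of (12) for the parameters $(a+1,b,\kappa-1)$ and the function $\tilde\phi$. □

**Proof of Lemma 5**

*Proof.* Put $a=p/2$ and $b=(d-p)/2$. Then $\ell\sim\mathrm{Beta}(a,b)$, and we write $\mu$ for its density. For $\ell\in(0,1)$ and $j\ge0$, let $x=1+j\ell$ and $x'=x/(1-\ell)$. Define

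$$\Theta(\ell,j)=x^k\big[\phi(x')-\mathsf M_{a,b,k}\phi(x)\big],\qquad\Phi(\ell_0,j)=\int_0^{\ell_0}\Theta(\ell,j)\mu(\ell)\,d\ell.$$

We must show that $\mathbb E\,\Theta(\ell,\frac{X-1}\ell)\ge0$. Lemma 4(b) says that $\Phi(1,j)=0$ for every $j$. This proves the equality case, in which $X=1+j\ell$.

*Step 1: $\Phi$ is nondecreasing and convex in $j$.* By (7), for $i=1,2$,

$$\partial_j^i\Theta(\ell,j)=\ell^ix^{k-i}\big[\phi_i(x')-\mathsf M_{a+i,b,k-i}\phi_i(x)\big].$$

These derivatives are bounded for bounded $j$, so we may differentiate $\Phi$ under the integral.

Fix $i$, $j$ and $\ell_0\in(0,1)$. For this step only, draw $\ell$ with density proportional to $\ell^ix^{k-i}\mu(\ell)$. Then draw $\tilde x$ from the transition law of $\mathsf M_{a+i,b,k-i}$ at $x$. By Lemma 4(b), $\tilde x$ and $x'$ have the same law, and hence so do $\tilde Y=\phi_i(\tilde x)$ and $Y=\phi_i(x')$.

Because $x'$ increases with $\ell$, the variable $Y$ is a nonincreasing function of $\ell$. If $y_0$ is its value at $\ell_0$, then

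$$\mathbb E[(\tilde Y-y_0)\mathbf 1_{\ell\le\ell_0}]\le\mathbb E(\tilde Y-y_0)_+=\mathbb E(Y-y_0)_+=\mathbb E[(Y-y_0)\mathbf 1_{\ell\le\ell_0}].$$

Now $\partial_j^i\Phi(\ell_0,j)$ is a positive multiple of $\mathbb E[(Y-\tilde Y)\mathbf 1_{\ell\le\ell_0}]$, so it is nonnegative.

*Step 2: reduction to a pair of curves.* Almost surely the random subspace has an orthonormal basis

$$[\mathbf Z,\ \sqrt\ell\,\mathbf q+\sqrt{1-\ell}\,\mathbf u],$$

where the last vector is the normalized projection of $\mathbf q$, and $[\mathbf Z,\mathbf u]$ has $p$ orthonormal columns orthogonal to $\mathbf q$. The uniform law is invariant under orthogonal maps that fix $\mathbf q$. Hence $(\operatorname{span}\mathbf Z,\mathbf u)$ is independent of $\ell$, and its law is unchanged when $\mathbf u$ is replaced by $-\mathbf u$.

Fix $\mathbf Z$ and $\mathbf u$. On the plane of vectors $\mathbf v=\alpha\mathbf q+\beta\mathbf u$, the function $\det([\mathbf Z,\mathbf v]^\top\mathbf J[\mathbf Z,\mathbf v])$ is a quadratic form. It is at least $\|\mathbf v\|_2^2$, since $\mathbf J\succeq\mathbf I$. Write it as

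$$\|\mathbf v\|_2^2+c_0\alpha^2+2c_1\alpha\beta+c_2\beta^2,$$

where the added form is positive semidefinite. With $r=\sqrt{(1-\ell)/\ell}$, the choices $\pm\mathbf u$ give

$$X=1+\ell j_\pm(\ell),\qquad j_\pm(\ell)=c_0\pm2c_1r+c_2r^2\ge0.$$

It suffices to prove

$$\sum_\pm\int_0^1\Theta(\ell,j_\pm(\ell))\,\mu(\ell)\,d\ell\ge0. \tag{13}$$

*Step 3: integration along the curves.* Put $D_\pm=\partial_j\Phi(\ell,j_\pm(\ell))$. Since $dr/d\ell<0$, the chain rule gives

$$\sum_\pm\Theta(\ell,j_\pm)\mu(\ell)=\frac d{d\ell}\sum_\pm\Phi(\ell,j_\pm)+2\Big|\frac{dr}{d\ell}\Big|\,\big[c_2r(D_++D_-)+c_1(D_+-D_-)\big].$$

The first term in the bracket is nonnegative because $c_2\ge0$ and $D_\pm\ge0$. The second is nonnegative because $\Phi$ is convex in $j$ and $j_+-j_-=4c_1r$.

It remains to check the boundary terms. As $\ell\to1$, we have $\Phi(\ell,j_\pm)\to\Phi(1,c_0)=0$. As $\ell\to0$,

$$|\Phi(\ell,j_\pm)|\le2\|\phi\|_\infty(1+\ell j_\pm)^k\int_0^\ell\mu\ \longrightarrow\ 0,$$

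because $\ell j_\pm(\ell)$ is bounded. Integrating over compact subintervals of $(0,1)$ and passing to the limit proves (13). □

**Proof of Lemma 6**

*Proof.* Split $\mathbf y=\mathbf y_0+\mathbf y_\perp$ along $\ker\mathbf B$ and its orthogonal complement. The squared norms are independent $\chi_p^2$ and $\chi_N^2$ variables. Given $\mathbf V_p$ and $\mathbf y$, the restriction of $\mathbf B$ to the complement has the law $\mathcal W_N(m)$.

By Householder bidiagonalization [Dumitriu and Edelman, 2002], the complement has an orthonormal basis $\mathbf e_1=\mathbf y_\perp/\|\mathbf y_\perp\|_2,\mathbf e_2,\dots,\mathbf e_N$ in which this restriction is $\mathbf L\mathbf L^\top$. Here $\mathbf L$ is lower bidiagonal, with independent entries $L_{ll}\sim\chi_{m-l+1}$ and $L_{l+1,l}\sim\chi_{N-l}$. This law does not depend on $\mathbf V_p$ or $\mathbf y$.

These entries are almost surely nonzero, so $\mathbf y,\mathbf B\mathbf y,\dots,\mathbf B^T\mathbf y$ are linearly independent. Orthonormalizing them in order gives vectors $\mathbf q_t$ with the stated inclusion. The matrix $\mathbf V_p^\top\mathbf Q_{T+1}$ has rank one, so $1/X_{T+1}$ is the smallest error of a unit vector in their span. The vector (2) attains it, since $\mathbf V_p^\top\pi(\mathbf A)\mathbf y=\pi(1)\mathbf V_p^\top\mathbf y$.

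Finally, $\cot^2\theta(\mathbf x_T^*,\mathbf V_p)=\|\mathbf y_0\|_2^2/(\|\mathbf y_\perp\|_2^2\,\zeta^2)$, where $\zeta$ is the distance from $\mathbf e_1$ to $\mathbf L\mathbf L^\top\operatorname{span}(\mathbf e_1,\dots,\mathbf e_T)$. This space is spanned by the first $T$ columns of $\mathbf L$. Its normal vector in $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{T+1})$ has coordinates $v_1=1$ and $v_{l+1}=-v_lL_{ll}/L_{l+1,l}$. Thus $\zeta^{-2}=\sum_{l=1}^{T+1}v_l^2$, which gives (6). □

## 4 A Worked Example

In place of experiments, we evaluate the optimum in a case where the conventional eigengap $\lambda_1-\lambda_2$ is zero. Take $p=2$ and $m=n+4$, so that $k=2$. With $d=n-t$, formula (12) gives

$$\mathsf M_t\,x^{-2}=\frac{d-2}{d+2}\,x^{-2},\qquad\mathsf M_t\,x^{-1}=\frac{d-2}{d+2}\Big(x^{-1}+\frac2dx^{-2}\Big).$$

By (8), the smallest mean error of any solver with budget $T\le n-3$ is

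$$\min\ \mathbb E\sin^2\theta(\hat{\mathbf x},\mathbf V_2)=\frac{\binom{n+1-T}4}{\binom{n+2}4}\Big(1+2\sum_{t=0}^T\frac1{n-t}\Big).$$

At $T=0$ this is $1-2/n$, the error of a random guess. At $n=4$ and $T=1$ it is $13/90$. The latter value also follows directly from (6), without using Lemmas 3–5:

$$\frac{35}{32}\int_0^1\sqrt z\,(1-z)(z-1-\log z)\,dz=\frac{13}{90}.$$

## 5 Conclusion

On the Wishart inputs (3), one Krylov sequence with the minimal residual output is an exactly optimal use of the budget for the criteria in Theorem 1(I)–(II). Multiple starts, restarts and injected noise cannot improve it, at any multiplicity. In the range of Theorem 2, this fixes the worst-case dependence on dimension, multiplicity, accuracy and confidence up to an additive term that depends only on the gap.

Three questions remain. We do not know whether Theorem 1(I) holds without $\xi$. The additive term in Theorem 2 is of order $\Delta^{-1/2}\log(1/\Delta)$ for small gaps, and it may be reducible. Finally, the lower bounds also apply to solvers that are not told $\lambda_1$, but the matching solver uses this value, and we have not determined the cost of not knowing it.

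## References

[Bakshi and Narayanan, 2023] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. In *FOCS*, 2023.

[Braverman *et al.*, 2020] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[Chewi *et al.*, 2024] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.

[Davidson and Szarek, 2001] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[Del Corso, 1997] G. M. Del Corso. Estimating an eigenvector by the power method with a random start. *SIAM J. Matrix Anal. Appl.*, 18, 1997.

[Dereziński *et al.*, 2026] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. In *COLT*, 2026.

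[Ding *et al.*, 2020] Q. Ding, K. Zhou, and J. Cheng. Tight convergence rate of gradient descent for eigenvalue computation. In *IJCAI*, 2020.

[Dumitriu and Edelman, 2002] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 43, 2002.

[Kuczyński and Woźniakowski, 1992] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

[Muirhead, 1982] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[Nemirovsky, 1991] A. S. Nemirovsky. On optimality of Krylov's information when solving linear operator equations. *J. Complexity*, 7, 1991.

[Paquette and Trogdon, 2023] E. Paquette and T. Trogdon. Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices. *Comm. Pure Appl. Math.*, 76, 2023.

[Rogers and Pitman, 1981] L. C. G. Rogers and J. W. Pitman. Markov functions. *Ann. Probab.*, 9, 1981.

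[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[Wu *et al.*, 2026] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

[Xu and Li, 2021] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.

[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. In *IJCAI*, 2018.
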